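# Jamming of an Active-Set Trust-Region Algorithm on an Open Set of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two limits on the active-set trust-region algorithm of El-Alem and El-Sobky are established, for exact Hessians and exact subproblem solutions. First, for every admissible choice of its parameters, there is an open set of nondegenerate linear programs and starting points on which it converges to a feasible point that is not a Fritz John point. This disproves its global convergence claim. The failure persists if the doubling of the penalty parameter is replaced by any sequence of levels with summable reciprocals. Second, consider a strictly convex bound-constrained quadratic program whose solution is a vertex with positive multipliers. With the ratio test applied as printed, an infinite run with bounded penalty parameter exists if and only if the Hessian has a nonnegative eigenvector.

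**Key Words:** Constrained optimization, trust region, active set, jamming, penalty parameter, Fritz John points.

**AMS subject classifications.** 65K05, 90C30.

## 1. Introduction

This paper concerns the trust-region algorithm of El-Alem and El-Sobky (1997)[4] for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0. \tag{1.1}$$

The algorithm treats the inequalities through the diagonal indicator matrix $W(x)$ of Dennis, El-Alem, and Williamson (1999)[3]. Its $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. The selected constraints receive least-squares multipliers and a quadratic penalty with parameter $\rho$, and the others are left out of the model. A test adapted from Yuan (1995)[9] decides when to double $\rho$.

The theory in [4] has two branches. If $\{\rho_k\}$ is unbounded, Lemmas 4.3 and 4.4 there assert that a subsequence satisfies Fritz John conditions in the limit. The rest of the analysis assumes that $\{\rho_k\}$ is bounded. One would hope to improve this theory by showing that, on regular convex problems, $\{\rho_k\}$ is bounded, the active set is identified, and the iterates converge to a solution. We show that none of these statements holds in general. Throughout, the Hessians and the subproblem solutions are exact.

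Our main examples are linear programs with four variables and four linearly independent inequality constraints. The iterates spiral around an edge of the feasible set. Each step picks up one of the three constraints that define the edge and loses another, so the model never contains all three. Suppose that $\rho$ runs through levels $1=R_1<R_2<\cdots$. As long as the fourth constraint is out of reach, the distance covered in $K\ge2$ iterations is of exact order $\sum_{j\le K}1/R_j$ (Theorem 8.1). With doubling, the iterates converge to a nonstationary point, which can be arbitrarily far from the solution (Theorem 8.2). For each admissible choice of the parameters, this happens on an open set of data and starting points.

Our second result shows how restrictive the bounded branch is. It concerns strictly convex quadratic programs over an orthant of $\Re^p$ that are solved at the vertex with positive multipliers. An infinite run with bounded $\{\rho_k\}$ exists exactly when the Hessian has a nonnegative eigenvector (Theorem 8.3). For distinct eigenvalues and uniformly random eigenvectors, this has probability $p2^{1-p}$. This result uses the ratio test of [4] as printed, also when the predicted reduction is negative.

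Examples of false convergence have a long history. Wolfe (1972)[8] made a gradient method zigzag along an edge with summable progress, using an objective that is not twice differentiable. We borrow that geometric idea. Mascarenhas (1997)[6] gave a linear program on which affine scaling fails with step fraction $0.999$. Wächter and Biegler (2000)[7] showed that a class of interior-point methods can stall at infeasible points of a well-posed nonlinear problem. Apkarian, Noll, and Ravanbod (2015)[1] gave a failure of a trust-region method on a nonsmooth objective.

The closest work in spirit is that of Leyffer (2005)[5], who disproved a convergence theorem for a penalty interior-point method on a problem with complementarity constraints. There the radius is tied to the infeasibility by a formula. Here it is reset to at least $\delta_{min}$ after every accepted step, and it shrinks only through the ratio test. We know of no earlier counterexample for the algorithm of [4], and of no earlier form of the eigenvector condition.

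Section 2 recalls the algorithm. Sections 3 and 4 describe the two families of problems and their stationary points. Sections 5-7 contain the lemmas, and Section 8 the main theorems. Section 9 gives concluding remarks.

Norms are Euclidean, and inequalities between vectors are componentwise. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A subscript $k$ on a function denotes its value at the iterate $x_k$.

## 2. Algorithm Outline

We state Algorithm 2.1 of [4] for a linear or quadratic $f$ and an affine $g$ with linearly independent gradients. Our problems need no equality constraints. If one is required, append a variable $x_{n+1}$, put $h(x)=x_{n+1}$, and start with $x_{n+1}=0$. The normal component of every step is then zero, all terms containing $h$ vanish, and the same iterates result.

### 2.1. Computing a Trial Step

Let $l(x,\mu)=f(x)+\mu^Tg(x)$. The multiplier $\mu(x)$ minimizes $\|\nabla f(x)+\nabla g\,\mu\|$ subject to $\mu=W(x)\mu\ge0$. A trial step minimizes

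$$q_k(s)=l_k+\nabla_xl_k^Ts+\tfrac12s^T\nabla^2f\,s+\tfrac{\rho_k}{2}\|W_kg(x_k+s)\|^2$$

subject to $\|s\|\le\delta_k$.

### 2.2. Testing the Step and Updating $\rho_k$

Put $\Lambda(x)=l(x,\mu(x))$ and $x^+=x_k+s$. The actual reduction $Ared$ is the decrease from $x_k$ to $x^+$ in the merit function $\Phi=\Lambda+\frac{\rho_k}{2}\|g_+\|^2$. The two predicted reductions are

$$Tpred=q_k(0)-q_k(s),\qquad Pred=Tpred-(\mu(x^+)-\mu_k)^Tg(x^+).$$

Since $f$ is quadratic and $g$ is affine,

$$Pred=\Lambda(x_k)-\Lambda(x^+)+\tfrac{\rho_k}{2}\left[\|W_kg_k\|^2-\|W_kg(x^+)\|^2\right], \tag{2.1}$$

$$Pred-Ared=\tfrac{\rho_k}{2}\left[\|g(x^+)_+\|^2-\|W_kg(x^+)\|^2\right]. \tag{2.2}$$

Step 7 of [4] increases the penalty parameter when the accepted step satisfies

$$Pred_k-\tfrac12Tpred_k\le\sigma_k\|\nabla gW_kg_k\|\min\{\|\nabla gW_kg_k\|,\delta_k\}. \tag{2.3}$$

We allow any levels $1=R_1<R_2<\cdots$ for this parameter. The rule of [4] is $R_j=2^{j-1}$.

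### 2.3. Main Algorithm

We set the stopping tolerances to zero.

**Algorithm 2.1.**

*Step 0.* Choose $x_1$, constants $\alpha_1,\eta_1\in(0,1)$, and $0<\delta_{min}\le\delta_1\le\delta_{max}$. Set $\rho_1=\sigma_1=1$ and $k=1$.

*Step 1.* Stop if $\|\nabla_xl_k\|+\|\nabla gW_kg_k\|=0$.

*Step 2.* Compute the trial step $s$. Stop if $s=0$.

*Step 3.* If $Ared/Pred<\eta_1$, set $\delta_k=\alpha_1\|s\|$ and return to Step 2. Otherwise set $s_k=s$ and $x_{k+1}=x_k+s_k$, and choose $\delta_{k+1}\in[\delta_{min},\delta_{max}]$.

*Step 4.* If (2.3) holds, let $\rho_{k+1}$ be the level after $\rho_k$ and set $\sigma_{k+1}=\sigma_k/2$. Otherwise keep both values. Increase $k$ and return to Step 1.

In [4], two further parameters determine $\delta_{k+1}$. Our results hold for every choice in $[\delta_{min},\delta_{max}]$. A run is called *infinite* if it accepts infinitely many steps.

One convention is needed. When $h_k=0$ and $Pred\le0$, the update of the equality penalty parameter in [4] has a zero denominator. That parameter has no effect here, so we omit its update. We apply the ratio test as printed, and accept a step with $Pred=0$. This matters only for the quadratic programs. In the runs on linear programs below, every trial step has $Pred>0$.

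## 3. Assumptions

### 3.1. The Linear Programs

Consider

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,4, \tag{3.1}$$

where $x\in\Re^4$, all functions are affine, and the $\nabla g_i$ are linearly independent. Put $A=(\nabla g_1,\nabla g_2,\nabla g_3)$. Assuming that $\nabla f$ is not in the range of $A$, write

$$-\nabla f=A\pi+e/\omega,\qquad A^Te=0,\quad\|e\|=1,\quad\omega>0.$$

We use the coordinates $u=(g_1,g_2,g_3)^T$ and $v=e^Tx/\omega$, and we put $S=\omega^{-2}(A^TA)^{-1}$. After dropping a constant from $f$, and writing $\Delta$ for the change produced by a step $s$, we have

$$f=-\pi^Tu-v,\qquad\|s\|^2=\omega^2(\Delta u^TS\Delta u+\Delta v^2). \tag{3.2}$$

Define $\theta_i=S_{ii}/\pi_i$ and $\beta_{ij}=-S_{ij}/S_{ii}$ for $j\ne i$. Define also the constants

$$\vartheta=\frac{1-\eta_1}{2},\qquad\kappa=\frac{\alpha_1\vartheta}{2},\qquad\gamma=\sqrt{1-\eta_1/2},\qquad\bar Y=\frac4{1-\gamma}.$$

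The notation $y\simeq z$ means $z<y<2z$.

**Problem Assumptions:**

$L_1$. $S_{11},S_{22}\simeq\varepsilon^8$, $\ S_{33}\simeq\varepsilon^5$, and $-S_{ij}\simeq\varepsilon^9$ for $i\ne j$.

$L_2$. $\pi_1,\pi_2\simeq\varepsilon^8$ and $\pi_3\simeq\varepsilon^{-1}$.

$L_3$. $\omega<\min\{1,\delta_{min}/(3\bar Y)\}$.

$L_4$. At the starting point, $1<u_2<2$, $\ 0<u_1<\frac12\beta_{12}u_2$, $\ -\varepsilon^2u_2<u_3<0$, and $g_4<0$.

$L_5$. $-\nabla f$ is a combination of $\nabla g_1,\dots,\nabla g_4$ with positive coefficients.

Here $\varepsilon>0$ is fixed and sufficiently small in terms of $\alpha_1$ and $\eta_1$ alone. In all statements about (3.1), the constants in $O(\cdot)$ depend only on $\alpha_1$ and $\eta_1$. We denote by $D$ the distance from $x_1$ to the hyperplane $g_4=0$.

The assumptions are strict inequalities between continuous functions of the coefficients and of $x_1$, so they define an open set. They can be met with $D$ arbitrarily large. Indeed, choose $S$, $\pi$, and $\omega$ satisfying $L_1$-$L_3$, with $S$ symmetric. Then $S$ is diagonally dominant, and hence positive definite. Let $u$ be $(\omega^2S)^{-1/2}$ times the vector of the first three variables, and let $v$ be the fourth variable divided by $\omega$. Define $f$ by (3.2), choose $x_1$ by $L_4$, and take $g_4=v-V$ with $V$ large.

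From $L_1$ and $L_2$, each of the following holds to within a factor of two:

$$\theta_1,\theta_2\approx1,\qquad\theta_3\approx\varepsilon^6,\qquad\beta_{1j},\beta_{2j}\approx\varepsilon,\qquad\beta_{3j}\approx\varepsilon^4. \tag{3.3}$$

### 3.2. The Quadratic Programs

The second family is

$$\text{minimize }\ \tfrac12x^TQx-\pi^Tx\quad\text{subject to}\quad x\le0, \tag{3.4}$$

where $Q\in\Re^{p\times p}$ is symmetric positive definite and $\pi>0$ is arbitrary. The solution is $0$, with multiplier vector $\pi$. With $z(x)=\pi-Qx$, we have

$$\mu(x)=W(x)z(x)_+,\qquad\Lambda(x)=f(x)+z(x)_+^Tx_+. \tag{3.5}$$

For this family we always take $R_j=2^{j-1}$.

## 4. Stationary Points

Neither family has spurious stationary points. As usual, the multipliers in the Fritz John conditions are required not to be all zero.

**Lemma 4.1.** *Assume $L_5$. The only Fritz John point of (3.1) is its solution, the vertex $x_*$ at which $g=0$. There is no infeasible Fritz John point in the sense of [4].*

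*Proof.* By linear independence, the multiplier of $\nabla f$ cannot vanish. The other multipliers are then positive by $L_5$, so all four constraints are active. An infeasible Fritz John point requires $\nabla gWg=0$ and $Wg\ne0$, which linear independence also excludes. □

For (3.4), the negative gradient of the model is $-\nabla q_k(0)=d(x_k,W_k)$, where

$$d(x,W)=(I-W)z(x)-W(z(x)_-+\rho x)$$

and $\rho=\rho_k$.

**Lemma 4.2.** *In (3.4), let $\bar x$ be a limit of points with indicator matrix $W$. If $d(\bar x,W)=0$, then $\bar x=0$ and $W=I$.*

*Proof.* If $W_{ii}=1$, then $\bar x_i\ge0$, so $d_i=0$ gives $\bar x_i=0$ and $z_i\ge0$. If $W_{ii}=0$, then $\bar x_i\le0$ and $z_i=0$. These are the KKT conditions, so $\bar x=0$. Hence $z=\pi>0$, which forces $W=I$. □

## 5. Technical Lemmas

This section and the next concern (3.1). The triple $(a,b,c)$ always denotes one of $(1,2,3)$, $(2,3,1)$, and $(3,1,2)$.

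**Definition 5.1.** *A pair $(x,\rho)$ with $\rho\ge1$ and $g_4(x)<0$ has type $(a,b,c)$ if*

$$0<u_a<\tfrac12\beta_{ab}u_b,\qquad-\varepsilon^2u_b<u_c<0,$$

*and, in the case $b=2$, also $\rho u_2\ge\kappa/4$.*

Thus constraint $b$ carries almost all of the violation, and constraint $c$ is missing from the model. By $L_4$, the pair $(x_1,\rho_1)$ has type $(1,2,3)$.

Put $\hat u=(u_a,u_b)^T$ and $\xi=u_c-\beta_{ca}u_a-\beta_{cb}u_b$. Completing the square in (3.2) gives

$$\|s\|^2=\omega^2(\Delta\hat u^T\hat S\Delta\hat u+S_{cc}\Delta\xi^2+\Delta v^2), \tag{5.1}$$

where $\hat S_{ij}=S_{ij}-S_{ic}S_{jc}/S_{cc}$ for $i,j\in\{a,b\}$. Write $B=-\hat S_{ab}$. The subtracted terms are positive and $O(\varepsilon^{10})$, so

$$|S_{ab}|\le B\le3\varepsilon^9,\qquad B<\hat S_{ii}\le S_{ii}\quad(i=a,b). \tag{5.2}$$

We first compute the multipliers.

**Lemma 5.1.** *Assume $L_1$-$L_3$. If $g_a$ and $g_b$ are the only nonnegative constraints at $x$, then $l(\cdot,\mu(x))=-v-\pi_c\xi$. Moreover, $\|\nabla_xl(x,\mu(x))\|>1$.*

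*Proof.* The values $\mu_i=\pi_i+\pi_c\beta_{ci}$, $i=a,b$, give the stated Lagrangian. By (5.1), the gradient of a function of $(\xi,v)$ is orthogonal to $\nabla g_a$ and $\nabla g_b$. These values therefore solve the unconstrained least-squares problem. They are positive, so they define $\mu(x)$. Finally, $|e^T\nabla_xl|=1/\omega>1$. □

The next lemma describes all trial steps by one parameter. A superscript $+$ denotes a value at the trial point.

**Lemma 5.2.** *Assume $L_1$-$L_3$, and let $(x,\rho)$ have type $(a,b,c)$. The trial steps form a curve $s(w)$, $w>0$, given by*

$$\Delta\xi=w,\qquad\Delta v=\theta_cw,\qquad\hat u^+=(\hat S+TI)^{-1}\hat S\hat u,\qquad T=\rho\theta_cw. \tag{5.3}$$

*The length $\|s(w)\|$ equals the radius and increases strictly with $w$.*

*Proof.* The model is convex and decreases linearly in $v$, so the trust-region constraint is active with a positive multiplier. Hence, for some $t>0$, the step minimizes

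$$-\Delta v-\pi_c\Delta\xi+\frac\rho2\|\hat u+\Delta\hat u\|^2+\frac{\|s\|^2}{2\omega^2t}.$$

By (5.1) this problem separates, and its solution is (5.3) with $w=t/\theta_c$. Monotonicity follows from (5.1) and $\Delta\hat u=-T(\hat S+TI)^{-1}\hat u$. □

We now show that every step that is not too short rotates the type.

**Lemma 5.3.** *Under the hypotheses of Lemma 5.2, put $Y=\max\{u_b,\theta_c/\rho\}$ and let $w\ge\kappa Y$. Then*

$$\|s(w)\|=(1+O(\varepsilon))\,\omega w\sqrt{\theta_c^2+S_{cc}}\le3\omega w, \tag{5.4}$$

$$0<-u_a^+=O(\varepsilon^3)u_b,\qquad0<u_b^+=O(\varepsilon)\beta_{bc}u_b,\qquad u_c^+=(1+O(\varepsilon))w. \tag{5.5}$$

*If $g_4(x^+)<0$, then $(x^+,\rho^+)$ has type $(b,c,a)$ for every $\rho^+\ge\rho$.*

*Proof.* Since $u_a<u_b\le w/\kappa$,

$$\Delta\hat u^T\hat S\Delta\hat u\le\hat u^T\hat S\hat u\le(S_{aa}+S_{bb})u_b^2=O(\varepsilon^3)(\theta_c^2+S_{cc})w^2.$$

Together with (5.1), this gives (5.4).

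We have $\rho Y\ge\kappa/4$, by Definition 5.1 if $c=3$ and by $\theta_c>1/2$ otherwise. Hence $1/T=O(1/\theta_c)$, and $(S_{aa}+S_{bb})/T=O(\varepsilon^2)$. In particular,

$$0<\det\hat S\le T\min\{\hat S_{aa},\hat S_{bb}\}.$$

With $N=\det(\hat S+TI)\ge T^2$, formula (5.3) reads

$$Nu_a^+=(T\hat S_{aa}+\det\hat S)u_a-TBu_b,\qquad Nu_b^+=(T\hat S_{bb}+\det\hat S)u_b-TBu_a.$$

By Definition 5.1 and (5.2),

$$(T\hat S_{aa}+\det\hat S)u_a\le2TS_{aa}u_a<T|S_{ab}|u_b\le TBu_b.$$

Therefore $0<-u_a^+\le Bu_b/T=O(\varepsilon^3)u_b$.

Since $\hat S_{bb}>B$ and $u_b>u_a$, we also have $0<u_b^+\le2S_{bb}u_b/T$. For $(b,c)=(1,2),(2,3),(3,1)$, the quotient $S_{bb}/\theta_c$ has order $\varepsilon^8,\varepsilon^2,\varepsilon^5$, respectively, while $\beta_{bc}$ has order $\varepsilon,\varepsilon,\varepsilon^4$. This proves the estimate for $u_b^+$. Next,

$$u_c^+=u_c+w+\beta_{ca}\Delta u_a+\beta_{cb}\Delta u_b=w+O(\varepsilon)u_b,$$

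which completes (5.5).

Since $u_b=O(u_c^+)$, (5.5) gives $0<u_b^+<\frac12\beta_{bc}u_c^+$ and $-\varepsilon^2u_c^+<u_a^+<0$. If $c=2$, then also $\rho^+u_2^+\ge\rho w/2\ge\kappa\theta_2/2\ge\kappa/4$. These are the conditions for type $(b,c,a)$. □

## 6. Decrease in the Model

The estimates in this section are uniform in $w\ge\kappa Y$. They therefore cover the long rejected steps as well as the accepted one.

**Lemma 6.1.** *Under the hypotheses of Lemma 5.3, let $g_4(x^+)<0$ and put $M=\theta_cw+\frac12\rho u_b^2$. Then*

$$Pred=(1+O(\varepsilon))M>0,\qquad Tpred\ge\pi_cw+\tfrac13\rho\|\hat u\|^2, \tag{6.1}$$

$$1-\frac{Ared}{Pred}=(1+O(\varepsilon))\,\frac{w^2}{2\theta_cw/\rho+u_b^2}. \tag{6.2}$$

*Proof.* Apply Lemma 5.1 at $x$ and at $x^+$. Equation (2.1) becomes

$$Pred=\theta_cw+E-E^++\tfrac\rho2(\|\hat u\|^2-\|\hat u^+\|^2),$$

where

$$E=\pi_c(\beta_{ca}u_a+\beta_{cb}u_b-u_c),\qquad E^+=\pi_a(\beta_{ab}u_b^++\beta_{ac}u_c^+-u_a^+).$$

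By Definition 5.1 and (5.5), $\|\hat u\|^2=(1+O(\varepsilon))u_b^2$ and $\|\hat u^+\|^2=O(\varepsilon)u_b^2$.

For $i\ne j$ we have $\pi_i\beta_{ij}=|S_{ij}|/\theta_i=O(\varepsilon^3)$ and $\pi_i<2/\varepsilon$. Hence $E=O(\varepsilon)u_b$, and the first and third terms of $E^+$ are $O(\varepsilon)u_b$. At most one of $a$ and $c$ equals $3$, so the remaining term is

$$\pi_a\beta_{ac}u_c^+=O\!\left(\frac{\varepsilon^9}{\theta_a\theta_c}\right)\theta_cw=O(\varepsilon^3)M.$$

Finally, $u_b=O(M)$. This follows from $u_b\le2\theta_cw/\kappa$ if $c\ne3$, and from $u_b\le4\rho u_b^2/\kappa$ if $c=3$. The estimate for $Pred$ follows.

The estimate for $Tpred$ follows from

$$Tpred=\theta_cw+\pi_cw+\tfrac\rho2(\|\hat u\|^2-\|\hat u^+\|^2).$$

By (2.2) and (5.5),

$$Pred-Ared=\tfrac\rho2\left[(u_c^+)^2-(u_a^+)^2\right]=(1+O(\varepsilon))\tfrac\rho2w^2,$$

which gives (6.2). □

## 7. Intermediate Results

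### 7.1. One Iteration on the Linear Programs

When $(x_k,\rho_k)$ has type $(a,b,c)$, we write $y_k=g_b(x_k)$ for the largest violation.

**Lemma 7.1.** *Assume $L_1$-$L_3$. Let $(x_k,\rho_k)$ have type $(a,b,c)$, let $y_k\le\bar Y$, and let $g_4<0$ on the closed ball of radius $\delta_{max}$ about $x_k$. Then every trial step of iteration $k$ has $w\ge\kappa Y$ and $Pred>0$, and one of them is accepted. The pair $(x_{k+1},\rho_{k+1})$ has type $(b,c,a)$, and*

$$y_{k+1}\le\gamma y_k+4/\rho_k\le\bar Y,\qquad\|s_k\|\le4\omega y_{k+1}. \tag{7.1}$$

*The coordinate $v$ increases, and it increases by at least $\kappa/(4\rho_k)$ if $c\ne3$.*

*Proof.* Since $Y\le\bar Y$, (5.4) and $L_3$ give $\|s(\kappa Y)\|<\delta_{min}$. The first trial step therefore has $w\ge\kappa Y$.

If $\kappa Y\le w\le\vartheta Y$, the fraction on the right of (6.2) is at most $\vartheta^2$ when $Y=u_b$, and at most $\vartheta/2$ when $Y=\theta_c/\rho_k$. Such a step is accepted. Thus a rejected step with $w\ge\kappa Y$ has $w>\vartheta Y$. By (5.4) and $\kappa=\alpha_1\vartheta/2$, the next radius $\alpha_1\|s(w)\|$ exceeds $\|s(\kappa Y)\|$.

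By induction, all trial steps have $w\ge\kappa Y$. Their lengths decrease geometrically and are bounded away from zero, so one is accepted. Lemmas 5.3 and 6.1 give the new type and the sign of $Pred$.

For the accepted step, (6.2) and $y_{k+1}=(1+O(\varepsilon))w$ imply

$$y_{k+1}^2\le\gamma^2\left(2\theta_cy_{k+1}/\rho_k+y_k^2\right),$$

because $\gamma^2>1-\eta_1$. Hence $y_{k+1}\le\gamma y_k+2\theta_c/\rho_k$. With $\theta_c<2$ and (5.4), this proves (7.1). The last assertion follows from $\Delta v=\theta_cw\ge\kappa\theta_c^2/\rho_k$. □

The large multiplier $\pi_3$ forces the penalty parameter to grow.

**Lemma 7.2.** *Under the hypotheses of Lemma 7.1, let $c=3$. Then either $\rho_{k+1}>\rho_k$ or $1/\rho_k<4\varepsilon y_k/\kappa$.*

*Proof.* Suppose that $\rho_ky_k\le\kappa/(4\varepsilon)$. From (6.1) and $y_k\le w/\kappa$,

$$Pred_k\le2\theta_3w+\rho_ky_k^2\le\left(4\varepsilon^6+\frac1{4\varepsilon}\right)w<\frac w{2\varepsilon}<\frac12Tpred_k.$$

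The left side of (2.3) is negative, so the penalty parameter is increased. □

### 7.2. Bounded Penalty Parameters on the Quadratic Programs

For (3.4), only coordinates whose indicator changes contribute to (2.2), and these satisfy $|x_i^+|\le|s_i|$. Thus $|Ared-Pred|\le\rho_k\|s\|^2/2$. It follows that every rejected step satisfies

$$|Pred|\le\frac{\rho_k\|s\|^2}{2(1-\eta_1)}. \tag{7.2}$$

The next two lemmas show that boundedness of $\{\rho_k\}$ is equivalent to convergence with identification of the active set.

**Lemma 7.3.** *If an infinite run on (3.4) has bounded $\{\rho_k\}$, then $x_k\to0$ and $W_k=I$ for all large $k$.*

*Proof.* For large $k$, $\rho_k=\rho$ is constant and (2.3) fails. Hence

$$Pred_k>\tfrac12Tpred_k\ge\tfrac14\lambda_{min}(Q)\|s_k\|^2. \tag{7.3}$$

So $\Phi(x_k)$ decreases by at least $\eta_1Pred_k$ at each step. Since $\Phi\ge f$, the iterates are bounded and $s_k\to0$.

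Take any subsequence on which $W_k=W$ and $x_k\to\bar x$. By Lemma 4.2, it suffices to show that $d=d(\bar x,W)$ is zero. Suppose that it is not, and put $\hat d=d/\|d\|$.

Each trial step satisfies $(Q+\rho W+\nu I)s=d(x_k,W)$, where $\nu\ge0$ is the trust-region multiplier. Along the subsequence, trial steps that tend to zero must have $\nu\to\infty$. They therefore lie on the boundary of the trust region, and their directions tend to $\hat d$.

In particular, the accepted radius $\delta=\|s_k\|$ is eventually less than $\delta_{min}$. So $s_k$ is preceded by a rejected step of length $\delta/\alpha_1$. For the same reason, that step is preceded by a rejected step of length $\delta/\alpha_1^2$.

Expanding (2.1) with the help of (3.5) gives $Pred=P_k(s)+O(\|s\|^2)$ uniformly in $k$, where

$$P_k(s)=(z_k-\rho Wx_k)^Ts-(x_k)_+^T\left[(z_k-Qs)_+-(z_k)_+\right]-(z_k)_+^T\left[(x_k+s)_+-(x_k)_+\right].$$

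The functions $P_k$ are concave and have a common Lipschitz constant. By (7.2), both $P_k(\delta\hat d/\alpha_1)$ and $P_k(\delta\hat d/\alpha_1^2)$ are $o(\delta)$. Concavity gives

$$P_k(\delta\hat d)\le(1+\alpha_1)P_k(\delta\hat d/\alpha_1)-\alpha_1P_k(\delta\hat d/\alpha_1^2)=o(\delta).$$

Thus $Pred_k\le o(\delta)$, whereas $Tpred_k=(\|d\|+o(1))\delta$. This contradicts (7.3). □

If $W_k=I$ and $z_k>0$, then $\nabla_xl_k=0$. The trial step with multiplier $\nu$ is then given by

$$(Q+(\rho_k+\nu)I)s=-\rho_kx_k,\qquad x^+=\varphi_\nu(Q)x_k,\qquad\varphi_\nu(\lambda)=\frac{\lambda+\nu}{\lambda+\nu+\rho_k}. \tag{7.4}$$

For $\nu=0$ this is the familiar recursion of the method of multipliers; see Bertsekas (1982)[2].

**Lemma 7.4.** *If an infinite run on (3.4) has $x_k\to0$ and $W_k=I$ for all large $k$, then $\{\rho_k\}$ is bounded.*

*Proof.* Let $k$ be large, suppose that $\rho=\rho_k\ge\max\{8,4\|Q\|\}$, and write $s=s_k$. By (3.5) and (7.4),

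$$Tpred_k=\tfrac12s^T(Q+(\rho+2\nu)I)s,\qquad\mu_{k+1}-\mu_k=-Qs,\qquad x_{k+1}=-(Q+\nu I)s/\rho.$$

The left side of (2.3) is therefore

$$\tfrac14s^T(Q+(\rho+2\nu)I)s-\tfrac1\rho s^TQ(Q+\nu I)s\ge\tfrac14(\rho+\nu)\|s\|^2.$$

Also $\|x_k\|\le\frac54(1+\nu/\rho)\|s\|$. Since either $\nu=0$ or $\delta_k=\|s\|$, we have $\min\{\|x_k\|,\delta_k\}\le\frac54\|s\|$. As $\sigma_k\le1$, the right side of (2.3) is at most $\frac{25}{128}(\rho+\nu)\|s\|^2$. Hence (2.3) fails, and the parameter is never increased again. □

## 8. Limits of the Global Convergence Theory

We begin with the distance that the algorithm covers on (3.1). Put

$$\Gamma_K=\sum_{j=1}^K\frac1{R_j},\qquad C=28\bar Y.$$

**Theorem 8.1.** *Assume $L_1$-$L_5$, and let $K$ satisfy $C\omega\Gamma_K+\delta_{max}<D$. Then Algorithm 2.1 completes $K$ iterations. Its active sets are $\{1,2\},\{2,3\},\{3,1\},\{1,2\},\dots$, every trial step has $Pred>0$, and*

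$$\frac\kappa8\,\omega(\Gamma_K-1)\le\|x_{K+1}-x_1\|\le\sum_{k=1}^K\|s_k\|\le C\omega\Gamma_K. \tag{8.1}$$

*Proof.* We prove by induction on $K$ that Lemma 7.1 applies at iterations $1,\dots,K$ and that the upper bound holds. The bound for $K-1$, which is trivial when $K=1$, shows that $g_4<0$ on the closed ball of radius $\delta_{max}$ about $x_K$. The other hypotheses of Lemma 7.1 come from $L_4$ if $K=1$, and from the previous iteration otherwise.

Put $U=\sum_{k=1}^{K+1}y_k$. Summing (7.1) gives

$$(1-\gamma)U\le2+4\sum_{k=1}^K\frac1{\rho_k}.$$

The iterations with $c=3$ are those with $k\equiv1\pmod3$. Those among them that increase the penalty parameter use distinct levels from $R_1,\dots,R_K$. Lemma 7.2 bounds $1/\rho_k$ at the others. Since $\{\rho_k\}$ is nondecreasing,

$$\sum_{k=1}^K\frac1{\rho_k}\le3\sum_{k\le K,\ k\equiv1}\frac1{\rho_k}\le3\Gamma_K+\frac{12\varepsilon}\kappa U. \tag{8.2}$$

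We may assume that $48\varepsilon/\kappa\le(1-\gamma)/2$. As $\Gamma_K\ge1$, we obtain

$$U\le\frac{2(2+12\Gamma_K)}{1-\gamma}\le7\bar Y\Gamma_K. \tag{8.3}$$

By (7.1), $\sum_{k\le K}\|s_k\|\le4\omega U\le C\omega\Gamma_K$. This completes the induction.

For the lower bound, Lemma 7.1 and $\rho_k\le R_k$ show that $v$ increases in total by at least

$$\frac\kappa4\sum_{k\le K,\ k\not\equiv1}\frac1{R_k}\ge\frac\kappa8(\Gamma_K-1).$$

The result now follows from (3.2). □

The solution is at distance at least $D$ from $x_1$, so Theorem 8.1 gives an iteration lower bound for every choice of levels. If $\|x_{K+1}-x_*\|\le\delta_{max}$, then

$$\Gamma_K\ge\frac{D-\delta_{max}}{C\omega}.$$

Even the cautious rule $R_j=j$ thus needs $K\ge\exp\left((D-\delta_{max})/(C\omega)-1\right)$ iterations. For summable reciprocals we obtain our main result.

**Theorem 8.2.** *Fix any admissible parameters and any levels with $\Gamma_\infty<\infty$, such as those of [4], for which $\Gamma_\infty=2$. Consider the nonempty open set of linear programs (3.1) and starting points that satisfy $L_1$-$L_5$ and $D>C\omega\Gamma_\infty+\delta_{max}$. On this set the run is infinite, $\rho_k\to\infty$, and*

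$$\|\nabla_xl_k\|>1\quad\text{for all }k.$$

*The iterates converge to a feasible point $\bar x$ that is not a Fritz John point, and $\|\bar x-x_*\|\ge D-C\omega\Gamma_\infty$.*

*Proof.* Theorem 8.1 applies for every $K$. Hence the steps are summable, and $x_k\to\bar x$ with $\|\bar x-x_1\|\le C\omega\Gamma_\infty$. This gives the distance bound and $g_4(\bar x)<0$.

By (8.3) and (8.2), both $\sum y_k$ and $\sum1/\rho_k$ converge, so $y_k\to0$ and $\rho_k\to\infty$. Since $|g_i(x_k)|\le y_k$ for $i\le3$, these three constraints vanish at $\bar x$. Thus $\bar x$ is feasible and differs from $x_*$. Lemmas 4.1 and 5.1 give the remaining assertions. □

These runs satisfy Assumptions $A_1$-$A_5$ of [4]: the functions are affine, all trial points lie in a fixed ball, and $\mu_k$ takes only three values. Theorem 8.2 therefore contradicts Lemma 4.4 of [4] and the convergence statement in its Section 9. Small positive tolerances do not help, since the run then ends through the short-step test, far from the solution.

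The example also locates the gap. The proof of that lemma absorbs the multiplier term into a remainder that is $o(\rho_k\|W_kg_k\|^2)$. In our runs, (2.3) and (6.1) give

$$(\mu_{k+1}-\mu_k)^Tg_{k+1}\ge\tfrac18\rho_k\|W_kg_k\|^2$$

at every sufficiently late increase of the penalty parameter.

It remains to ask when the bounded branch of the theory is available.

**Theorem 8.3.** *Apply Algorithm 2.1, with $R_j=2^{j-1}$ and the convention of Section 2.3, to (3.4). The following statements are equivalent.*

1. *Some infinite run has bounded $\{\rho_k\}$.*
2. *Some infinite run converges to the solution and has $W_k=I$ for all large $k$.*
3. *$Q$ has a nonnegative eigenvector.*

*No run of the kind described in 1 or 2 converges superlinearly.*

*Proof.* Lemmas 7.3 and 7.4 show that 1 and 2 describe the same runs. In such a run, $\rho_k=\rho$ is eventually constant, and (7.4) gives $\|x_{k+1}\|\ge\varphi_0(\lambda_{min}(Q))\|x_k\|>0$. This proves the last assertion.

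Assume 3. Let $x_1\ge0$ be an eigenvector, with eigenvalue $\lambda$, so small that $\|x_1\|<\delta_{min}$ and $Qx_1<\pi$. By induction, the first trial point of each iteration is $\lambda x_k/(\lambda+\rho_k)\ge0$. It is accepted because $Ared=Pred$. Thus 2 holds.

Now assume 2. Choose $k_0$ so that $\rho_k=\rho$, $x_k\ge0$, $z_k>0$, and $\|x_k\|<\delta_{min}$ for all $k\ge k_0$. Write $x_{k_0}=\psi_1+\dots+\psi_\ell$, where the $\psi_r$ are nonzero eigenvectors with eigenvalues $\lambda_1<\dots<\lambda_\ell$. If $\nu_k$ is the multiplier of the accepted step, then

$$x_k=\sum_{r=1}^\ell t_{r,k}\psi_r,\qquad t_{r,k}=\prod_{j=k_0}^{k-1}\varphi_{\nu_j}(\lambda_r)>0.$$

We also have

$$\frac{\varphi_\nu(\lambda_\ell)}{\varphi_\nu(\lambda_r)}=1+\frac{\rho(\lambda_\ell-\lambda_r)}{(\lambda_r+\nu)(\lambda_\ell+\nu+\rho)}. \tag{8.4}$$

If $\sum(1+\nu_k)^{-2}=\infty$, then (8.4) gives $x_k/t_{\ell,k}\to\psi_\ell$. Hence $\psi_\ell\ge0$, and 3 holds.

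We show that the series cannot converge. If it does, then $\nu_k\to\infty$, and (8.4) gives

$$x_k/t_{\ell,k}\to\hat x=\sum_rc_r\psi_r,\qquad\text{with every }c_r>0.$$

Number the trials of an iteration $j=0,1,\dots$. Trial $0$ is the unconstrained minimizer of the model, since that minimizer has length at most $\|x_k\|<\delta_{min}$. Trial $j$ therefore has multiplier $\nu^{(j)}(x_k)$, where $\nu^{(j)}(x)$ is the solution $\nu\ge0$ of

$$\|(Q+(\rho+\nu)I)^{-1}x\|=\alpha_1^j\|(Q+\rho I)^{-1}x\|.$$

For $x\ne0$, this solution is continuous in $x$, invariant under scaling of $x$, and strictly increasing in $j$. Thus $\nu^{(j)}(x_k)\to\nu^{(j)}(\hat x)$. Since $\nu_k\to\infty$, each fixed trial $j$ is rejected for all large $k$.

Fix $j$. By (2.2), the rejected trial point $x^+$ has a negative coordinate. Along a subsequence, this is the same coordinate $i(j)$.

Near the origin, (3.5) gives $\Lambda(x)=\pi^Tx_-+O(\|x\|^2)$. Hence, by (2.1),

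$$Pred=-\pi^T(x^+)_-+O(\|x_k\|^2).$$

Now (7.2) and $\|s\|\le\|x_k\|$ imply $(x^+)_-=O(\|x_k\|^2)$. Dividing by $t_{\ell,k}$ and passing to the limit, we find that coordinate $i(j)$ of $\varphi_\nu(Q)\hat x$ vanishes at $\nu=\nu^{(j)}(\hat x)$.

Some index $i$ equals $i(j)$ for infinitely many $j$. The rational function

$$\nu\mapsto\sum_rc_r(\psi_r)_i\,\frac{\lambda_r+\nu}{\lambda_r+\nu+\rho}$$

then has infinitely many zeros, so it vanishes identically. Its residues show that $(\psi_r)_i=0$ for every $r$. But then coordinate $i$ of every trial point with $k\ge k_0$ is zero, although it was chosen to be negative at some of them. This contradiction completes the proof. □

**Corollary 8.4.** *In the setting of Theorem 8.3, let $Q$ have fixed distinct positive eigenvalues and a Haar-distributed orthogonal matrix of eigenvectors. With probability exactly $1-p2^{1-p}$, every infinite run on (3.4), from any starting point, has $\rho_k\to\infty$.*

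*Proof.* Each of the $p$ eigenvectors has all its entries of one sign with probability $2^{1-p}$. Almost surely no entry is zero, and orthogonality then makes these $p$ events disjoint. Now apply Theorem 8.3. □

A small matrix with no nonnegative eigenvector is

$$Q=\begin{pmatrix}7&2&0\\2&6&-2\\0&-2&5\end{pmatrix}.$$

Its eigenvalues are $3$, $6$, and $9$, with eigenvectors $(-1,2,2)^T$, $(2,-1,2)^T$, and $(2,2,-1)^T$.

## 9. Concluding Remarks

We showed that linearity, linear independence of all constraint gradients, and strict complementarity do not make the algorithm of [4] globally convergent. A modification that changes only the penalty levels must have $\sum1/R_j=\infty$, and it remains subject to the bound (8.1). Assuming that $\{\rho_k\}$ is bounded excludes our linear programs. However, it also excludes every infinite run on a strictly convex three-variable problem whose Hessian has condition number three.

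Both results have the same source. The least-squares multipliers make the step aim at $g_i=0$, which is exactly where the indicator matrix discards constraint $i$. A small coupling between constraints can then remove a constraint whose multiplier is positive.

Our linear programs use widely separated scales, and we make no claim about how often jamming occurs in practice. Corollary 8.4 asserts growth of the penalty parameter, not failure of convergence. Inexact steps and approximate Hessians are not treated, and the results do not concern the algorithms of [3] and [9].
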